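# Optimality and limits of edgewise low-rank approximations in multi-marginal optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a transport cost is a sum of pairwise terms along the edges of a graph, the multi-marginal Sinkhorn algorithm can be accelerated by replacing each edge factor of the Gibbs kernel by a low-rank matrix. We compare this edgewise format, due to Strössner and Kressner, with arbitrary tensor networks on the same graph, measuring errors uniformly in the logarithm. On trees, the edgewise format is exactly optimal for every positive kernel and all ranks, and the errors of disjoint edges necessarily add up. On graphs with cycles, it can be improved by a power. For the squared Euclidean cost on a fixed window graph of width $k$ with at least $2k$ vertices, the optimal worst-case bond dimension at fixed accuracy is $\Theta(r^{2/(k+1)})$ as the regularization vanishes, where $r$ is the rank needed edgewise.

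## 1 Introduction

Entropic optimal transport with $m$ marginals amounts to scaling the Gibbs kernel $\mathcal K=\exp(-\mathcal C/\eta)$, where $\mathcal C$ is a cost tensor of order $m$ and $\eta>0$ is the regularization parameter [6]. Each step of the Sinkhorn algorithm needs a marginal of the scaled kernel, which is affordable only if $\mathcal K$ has structure. Two useful kinds of structure are graphical models [10] and low rank [2, 3].

Strössner and Kressner [18] combine the two. For a pairwise cost, $\mathcal K$ is a product of matrices, one for each edge of a graph, and they approximate each matrix by one of low rank. Their Theorems 2 and 3 control the resulting transport cost through
$$\|\log\mathcal K-\log\tilde{\mathcal K}\|_\infty ,$$
and their Lemma 2 bounds this quantity by the sum of the errors on the edges. Such *edgewise* approximations form a small subclass of the tensor networks on the graph. On a chain with $n$ points per marginal and rank $r$, they have $O(mnr)$ parameters, while a tensor train (TT) has $O(mnr^2)$. Nevertheless, they were slightly more accurate than a computed TT approximation in [18, Section 6.1]. This leaves two questions. Can the additional parameters ever give a better approximation? Can they prevent the edge errors from accumulating?

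The results we know of do not answer these questions. In the Frobenius norm, the best TT error lies between the largest error of a single matricization and the $\ell^2$-norm of all these errors [13]; see [4] for trees. For Gaussian densities, Rohrbach et al. [15] give upper bounds on TT ranks in $L^2$, with an exponent equal to the rank of the off-diagonal blocks of the precision matrix. Entrywise relative approximations of a single Gaussian factor appear in [2, 16]. For networks with cycles, bond dimensions of particular tensors can be lowered by degenerations [8, 17, 20], and bonds can be rerouted [7].

In this work, we answer both questions on trees and find the exact gain for two families of graphs with cycles.

* **Trees.** Every tensor network on a tree can be turned into an edgewise approximation without increasing any rank or the error (Theorem 1). The sum in [18, Lemma 2], evaluated at the best edge approximations, is therefore optimal among all such networks up to a factor equal to the maximum degree (Theorem 2).
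* **Chains.** For the squared Euclidean cost on $[0,1]^d$ and error $\varepsilon\le1$, the optimal worst-case TT rank has order $(\eta^{-1}\log(em/\varepsilon))^{d/2}$, provided that $\log(em/\varepsilon)\le1/\eta$. For the 0–1 cost with $\eta=1$, it is at least of order $\min(n,m^2/\varepsilon^2)$ (Theorem 5). No single matricization detects this growth in $m$.
* **Cycles.** Consider weighted squared Euclidean costs and worst-case point sets in $[0,1]^d$. Fix the graph, the weights, $d$ and $\varepsilon$, and let $\eta\to0$. The edgewise format needs rank $r=\Theta(\eta^{-d/2})$. On window graphs of width $k$ with $m\ge2k$ and positive integer weights, the optimal bond dimension is $\Theta(r^{2/(k+1)})$ (Theorem 6). This is $\Theta(r^{2/3})$ for the graph with cycles in [18, Section 6.3]. For the barycenter cost on the complete graph, it is $\Theta(r^{1/(m-1)})$ (Theorem 7). On every connected graph with positive integer weights, cuts determine the exponent up to a factor $O(\log m)$ (Theorem 4).

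The results on trees rest on the minimax theorem. The main tool for cycles is Theorem 3, which sends different digits of the variables through different networks without any loss in the exponent. All our constructions for squared Euclidean costs have non-negative cores, a property suggested for future work in [18].

Section 2 fixes the setting and collects two estimates for one Gaussian factor. Sections 3 and 4 treat trees and general graphs. Section 5 applies the results to three families of costs, and Section 6 lists what remains open.

### 1.1 Notation

Let $G=(V,F)$ be a connected simple graph with $V=\{1,\dots,m\}$ and $m\ge2$. For $S\subset V$, the set of edges between $S$ and its complement $S^c$ is $\partial S$, and $\partial v=\partial\{v\}$. Each vertex carries a finite set $X_v$. Tensors are functions of $x=(x_1,\dots,x_m)\in X_1\times\dots\times X_m$. Logarithms, exponentials, products and quotients of tensors are taken entrywise. The matricization along $S$ has rows indexed by $x_S=(x_v)_{v\in S}$ and columns indexed by $x_{S^c}$.

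## 2 Tensor network approximations of the Gibbs kernel

### 2.1 Mathematical setting

A pairwise cost on $G$ has a Gibbs kernel of the form
$$\mathcal K(x)=\prod_{e=uv\in F}K^e(x_u,x_v),\qquad K^e>0. \tag{1}$$
The *error* of a tensor $\mathcal T$ is $\operatorname{err}(\mathcal T)=\|\log\mathcal K-\log\mathcal T\|_\infty$. It is infinite unless $\mathcal T>0$. We use the same notion of error for approximations of other positive matrices and tensors.

A *network on $G$* with bond dimensions $(r_e)_{e\in F}$ is a tensor
$$\mathcal T(x)=\sum_{s}\prod_{v\in V}\mathcal G_v\big(x_v,(s_e)_{e\in\partial v}\big),\qquad s_e\in\{1,\dots,r_e\},$$
with real cores $\mathcal G_v$. It is *non-negative* if all cores are. Networks on a path are tensor trains.

An *edgewise approximation* with ranks $(r_e)$ is a product $\prod_eT^e(x_u,x_v)$ of positive matrices with $\operatorname{rank}T^e\le r_e$. Factoring each $T^e$ shows that it is a network with bond dimensions $(r_e)$.

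We use three elementary facts.

1. The matricization of a network along $S$ has rank at most $\prod_{e\in\partial S}r_e$.
2. The product of two networks is a network whose bond dimensions are the products of theirs. Functions of a single $x_v$ can be absorbed into the cores.
3. A summation index used only by the vertices of a connected subgraph can be copied along its edges, with the cores forcing the copies to agree. This multiplies the bond dimensions of those edges by the number of values of the index.

### 2.2 A single Gaussian factor

The two lemmas of this subsection use standard ideas, and we include proofs to obtain the forms we need. The first discretizes the Hubbard–Stratonovich identity; see [12, 16] for related multiplicative approximations. In both lemmas, $0<\delta\le1$ and $L=\log(e/\delta)\ge1$.

**Lemma 1.** *For every $R>0$ there is a sum $g(t)=\sum_jc_je^{b_jt}$ with $c_j>0$ and at most $2R\sqrt L+7L$ terms such that $|\log g(t)-t^2|\le\delta$ for $|t|\le R$.*

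*Proof.* Let $h=L^{-1/2}\le1$. By Poisson summation,
$$\Big|\frac h{\sqrt\pi}\sum_{j\in\mathbb Z}e^{-(t-jh)^2}-1\Big|\le2\sum_{k\ge1}e^{-\pi^2k^2L}\le\frac\delta4 .$$
For $|t|\le R$, the terms with $|jh|>R+2\sqrt L+1$ contribute at most
$$\frac2{\sqrt\pi}\int_{2\sqrt L}^\infty e^{-u^2}\,du\le e^{-4L}\le\frac\delta4 .$$
Drop them and multiply by $e^{t^2}$. This gives $g(t)=\frac h{\sqrt\pi}\sum_je^{2jht-j^2h^2}$, which has the stated number of terms and satisfies $|g(t)e^{-t^2}-1|\le\delta/2$. ∎

Apply the lemma in each coordinate, using $-(x-y)^2=(x+y)^2-2x^2-2y^2$. For $w>0$, the kernel $\exp(-w\|x-y\|_2^2/\eta)$ on $[0,1]^d$ then has an approximation with error at most $d\delta$ and non-negative rank at most
$$\big(4\sqrt{wL/\eta}+7L\big)^d. \tag{2}$$

The second lemma combines the symbol estimate for Gaussian Toeplitz matrices [5] with diagonal dominance, which is used for a similar purpose in [19].

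**Lemma 2.** *For every integer $D\ge1$ there is a constant $C_D$ with the following property. For each $\delta$ there is $0<\alpha\le C_D/L$ such that, on every finite subset of $\mathbb Z^D$, each approximation $B$ of the matrix $A_{jj'}=\exp(-\alpha\|j-j'\|_2^2)$ with error at most $\delta$ is nonsingular.*

*Proof.* Let
$$\vartheta(\omega)=\sum_{k\in\mathbb Z}e^{-\alpha k^2+ik\omega}=\sqrt{\pi/\alpha}\sum_{k\in\mathbb Z}e^{-(\omega-2\pi k)^2/(4\alpha)} .$$
The eigenvalues of $A$ lie between $(\min\vartheta)^D$ and $(\max\vartheta)^D$. For $\alpha\le1$, we have
$$\sqrt{\pi/\alpha}\,e^{-\pi^2/(4\alpha)}\le\vartheta\le1+\sqrt{\pi/\alpha}\le2\sqrt{\pi/\alpha},$$
so the condition number of $A$ is at most $e^{4D/\alpha}$. Moreover, $|B-A|\le2\delta A$ entrywise, and hence $\|B-A\|_2\le2\delta\|A\|_2$.

If $L\ge8D$, take $\alpha=8D/L$. Then $2\delta e^{4D/\alpha}=2e^{1-L/2}<1$, so $B$ is nonsingular.

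If $L<8D$, take a constant $\alpha=\alpha_D\ge1$ with $\vartheta(0)^D-1<e^{-2}$. Then $B$ is strictly diagonally dominant. The constant $C_D=8D\alpha_D$ covers both cases. ∎

## 3 Optimality of edgewise approximations on trees

We first show that a suitable rank-one cross approximation of a positive matrix stays within the range of its entries.

**Lemma 3.** *Let $R$ be a matrix with entries in $[a,b]$. There are probability vectors $p,q$ such that, with $\gamma=p^TRq$,*
$$(Rq)_i+(p^TR)_j-\gamma\in[a,b]\qquad\text{for all }i,j .$$
*If $a>0$, then also $(Rq)_i\,(p^TR)_j/\gamma\in[a,b]$.*

*Proof.* Von Neumann's minimax theorem gives $p,q$ with $(Rq)_i\le\gamma\le(p^TR)_j$ for all $i,j$. Both expressions therefore lie between $(Rq)_i\ge a$ and $(p^TR)_j\le b$. ∎

Since the range does not grow, the lemma can be applied any number of times.

**Theorem 1.** *Let $G$ be a tree and let $\mathcal K$ be any kernel of the form (1). For every network $\mathcal T$ on $G$ with bond dimensions $(r_e)$ and finite error, there is an edgewise approximation $\prod_eT^e$ with ranks $(r_e)$ and*
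$$\operatorname{err}\Big(\prod_eT^e\Big)\le\operatorname{err}(\mathcal T).$$
*If the network is non-negative, each $T^e$ can be chosen to have non-negative rank at most $r_e$.*

*Proof.* Let $\varepsilon=\operatorname{err}(\mathcal T)$. Say that the core at $v$ *splits at* $e\in\partial v$ if it has the form $g(x_v,s_e)\,h(x_v,s)$, where $s$ collects the other bond indices at $v$.

**Splitting one core at one edge.** Fix $v$ and $e\in\partial v$. Write $x=(x',y,x'')$, where $y=x_v$ and $x'$ contains the variables in the component of $G-e$ that does not contain $v$. The tuple $x''$ may be empty. Since $G$ is a tree,
$$\mathcal K=\mathcal K'(x',y)\,\mathcal K''(y,x''),\qquad \mathcal T=\sum_{s_e,s}A(x',s_e)\,\mathcal G_v(y,s_e,s)\,B(s,x''),$$
where $A$ and $B$ are contractions of the other cores.

For each $y$, the matrix $R_y(x',x'')=\mathcal T(x)/\mathcal K(x)$ has entries in $[e^{-\varepsilon},e^\varepsilon]$. Take $p_y,q_y,\gamma_y$ from Lemma 3 and define
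$$g(y,s_e)=\sum_{s,x''}\mathcal G_v(y,s_e,s)\,B(s,x'')\frac{q_y(x'')}{\mathcal K''(y,x'')},$$
$$h(y,s)=\frac1{\gamma_y}\sum_{s_e,x'}\mathcal G_v(y,s_e,s)\,A(x',s_e)\frac{p_y(x')}{\mathcal K'(x',y)} .$$
Replace $\mathcal G_v$ by $gh$ and keep all other cores. The new network equals
$$\Big(\sum_{s_e}A\,g\Big)\Big(\sum_sh\,B\Big)=\mathcal K(x)\,\frac{(R_yq_y)(x')\,(p_y^TR_y)(x'')}{\gamma_y}.$$
By Lemma 3, its error is at most $\varepsilon$. The bond dimensions are unchanged, and non-negativity is preserved.

**Splitting all cores.** Suppose that $\mathcal G_v$ already split at some $e'\ne e$. The corresponding factor can be taken out of the sum defining $h$, so the new core still splits at $e'$.

After one step for every pair $(v,e)$, each core therefore splits at all its edges. For fixed $x_v$, all single-mode matricizations of $\mathcal G_v(x_v,\cdot)$ have rank at most one, so this slice is an outer product:
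$$\mathcal G_v(x_v,s)=\prod_{e\in\partial v}U_{v,e}(x_v,s_e).$$
The network is now $\prod_eT^e$ with $T^{e}=U_{u,e}U_{v,e}^T$ for $e=uv$. If the cores are non-negative, we may replace each $U_{v,e}$ by its entrywise absolute value.

**Positivity.** The product $\prod_eT^e$ is positive, so no entry of any $T^e$ vanishes. For $e=uv$, fix all variables except $x_u$ and $x_v$. Every other factor depends on at most one of these two. The sign of $T^e(x_u,x_v)$ is thus a function of $x_u$ times a function of $x_v$. Hence $|T^e|$ has the same rank as $T^e$, and $\prod_e|T^e|=\prod_eT^e$. ∎

*Remark.* Theorem 1 concerns the format. It does not say that truncated singular value decompositions give the best factors, and the matrix games in its proof may have exponential size.

*Remark.* The theorem fails on every graph with a cycle. Put a positive nonsingular $4\times4$ matrix on one edge $e$ of the cycle, and all-ones matrices elsewhere. Write the inner index of a factorization of this matrix as two bits. Send one bit along $e$ and the other around the cycle. This represents $\mathcal K$ exactly with bond dimensions two, which no edgewise approximation of rank two does.

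For a positive matrix $A$, define
$$E_r(A)=\min\{\|\log A-\log B\|_\infty:\ B>0,\ \operatorname{rank}B\le r\}.$$
The minimum exists by compactness.

**Theorem 2.** *Let $G$ be a tree with maximum degree $\Delta$, and let $\mathcal K$ be as in (1). For every network $\mathcal T$ on $G$ with bond dimensions $(r_e)$ and every matching $F_0\subset F$,*
$$\operatorname{err}(\mathcal T)\ge\sum_{e\in F_0}E_{r_e}(K^e).$$
*Consequently,*
$$\frac1\Delta\sum_{e\in F}E_{r_e}(K^e)\le\inf_{\mathcal T}\operatorname{err}(\mathcal T)\le\sum_{e\in F}E_{r_e}(K^e). \tag{3}$$

*Proof.* Let $\varepsilon=\operatorname{err}(\mathcal T)<\infty$. Take the matrices $T^e$ from Theorem 1 and put $f_e=\log T^e-\log K^e$. Call $F'\subset F$ *admissible* if some function
$$f(x)=\sum_{e=uv\in F'}f_e(x_u,x_v)+\sum_{v\in V}\varphi_v(x_v)$$
takes values in $[-\varepsilon,\varepsilon]$. The set $F$ is admissible.

Let $F'$ be admissible and let $e\in F'$. Regard $f$ as a matrix whose rows and columns are indexed by the variables in the two components of $G-e$. Apply the additive part of Lemma 3. In the resulting function, every $f_{e'}$ with $e'\in F'\setminus\{e\}$ occurs once. The term $f_e$ has been averaged over one argument in each of its occurrences, so it contributes only univariate functions. Thus $F'\setminus\{e\}$ is admissible. By repetition, so is $F_0$.

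For $F'=F_0$, the terms $f_e+\varphi_u+\varphi_v$ with $e=uv\in F_0$, and the terms $\varphi_v$ of unmatched vertices, depend on disjoint sets of variables. Their oscillations (maximum minus minimum) therefore sum to at most $2\varepsilon$.

Each $f_e+\varphi_u+\varphi_v$ equals $\log B-\log K^e$ for a positive diagonal scaling $B$ of $T^e$. Multiplying $B$ by a constant centers this function at zero, so its oscillation is at least $2E_{r_e}(K^e)$. This proves the first claim.

The edges of a tree can be partitioned into $\Delta$ matchings, which gives the lower bound in (3). The upper bound is the triangle inequality, as in [18, Lemma 2]. ∎

*Remark.* The factor $1/\Delta$ cannot be replaced by anything larger than $2/\Delta$. On a star, let the center variable be $y\in\{0,\dots,\Delta\}$, let the leaf variables be $x_j\in\{0,1\}$, and set $\log K^{j}(y,x_j)=-x_j\mathbf 1[y=j]$. A $2\times2$ submatrix shows that $E_1(K^j)\ge1/4$ for each of the $\Delta$ edges. The constant tensor $e^{-1/2}$ has error $1/2$.

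## 4 Quadratic costs on graphs with cycles

We now consider the cost
$$\mathcal C(x)=\sum_{uv\in F}w_{uv}\|x_u-x_v\|_2^2,\qquad w_{uv}>0,\quad X_v\subset[0,1]^d. \tag{4}$$
Let $W$ be the symmetric matrix with entries $w_{uv}$ on the edges and zeros elsewhere. Up to positive univariate factors, the Gibbs kernel is
$$\exp\Big(\eta^{-1}\sum_{u,v\in V}W_{uv}\langle x_u,x_v\rangle\Big). \tag{5}$$

Fix $G$, $W$, $d$ and $0<\varepsilon\le1$, and let $0<\eta\le1$. Let $b(\eta)$ be the smallest integer such that, for all finite sets $X_v\subset[0,1]^d$, some network on $G$ with all bond dimensions at most $b(\eta)$ has error at most $\varepsilon$. Define $r(\eta)$ in the same way for edgewise approximations.

In this section and in Sections 5.2 and 5.3, implicit constants may depend on $G,W,d,\varepsilon$. They do not depend on $\eta$ or on the point sets.

### 4.1 A lower bound from cuts

Define
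$$\kappa=\max_{\emptyset\ne S\subsetneq V}\frac{\operatorname{rank}W_{S,S^c}}{|\partial S|}\in(0,1].$$

**Lemma 4.** *For the cost (4), we have $r(\eta)=\Theta(\eta^{-d/2})$ and $b(\eta)=\Omega(r(\eta)^\kappa)$.*

*Proof.* The upper bound on $r(\eta)$ follows from (2) with $\delta=\varepsilon/(d|F|)$.

Let $I,I'\subset V$ be disjoint sets of size $\rho$ such that $W_{I,I'}$ is nonsingular. Put $D=\rho d$ and $Q=W_{I,I'}\otimes \mathrm{Id}_d$. If all other variables are fixed, $\mathcal K$ becomes a positive diagonal scaling of the matrix $\exp(2x_I^TQx_{I'}/\eta)$.

Take $\alpha$ from Lemma 2 with $\delta=\varepsilon$, and let $h=\sqrt{\alpha\eta}$. Choose the points
$$x_I=hj,\qquad x_{I'}=\tfrac12\mathbf 1+hQ^{-1}j',\qquad j,j'\in\mathbb Z^D\cap[0,c/h]^D .$$
For a small constant $c>0$ depending on $Q$, they lie in the unit cube. Let the sets $X_v$ contain all their components. On these points, $\mathcal K$ is a positive diagonal scaling of $\exp(-\alpha\|j-j'\|_2^2)$. By Lemma 2, the corresponding submatrix of every tensor with error at most $\varepsilon$ has rank at least
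$$(c/h)^D=\Omega(\eta^{-\rho d/2}).$$

For an edgewise approximation, let $I$ and $I'$ be the two endpoints of an edge $e$. The submatrix is a diagonal scaling of a submatrix of $T^e$, so $r(\eta)=\Omega(\eta^{-d/2})$.

For a general network, choose $I\subset S$ and $I'\subset S^c$ with $\rho=\operatorname{rank}W_{S,S^c}$. Then $b(\eta)^{|\partial S|}=\Omega(\eta^{-\rho d/2})$. ∎

If some nonempty cut $\partial S$ is a matching, then $\kappa=1$ and $b(\eta)=\Theta(r(\eta))$. This covers cycles of length at least four and rectangular grids. To improve on the edgewise format elsewhere, we spread the interactions over the edges.

### 4.2 Local representations of quadratic forms

Let $q(a)$ be a quadratic form on $\mathbb R^m$ with rational coefficients. A *local representation* of $q$ consists of

* auxiliary scalar variables $z=(z_j)$;
* a path $P_j$ in $G$ for each $z_j$, possibly a single vertex;
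* rational quadratic forms $q_v$, each involving only $a_v$ and those $z_j$ with $v\in P_j$.

We require that
$$\sum_{v\in V}q_v(a_v,z)=q(a)-(z-Za)^TM(z-Za) \tag{6}$$
for a rational matrix $Z$ and a symmetric positive definite matrix $M$.

The *load* $\ell_e$ is the number of indices $j$ with $e\in P_j$. Local representations of two forms, with separate auxiliary variables, add up to one of their sum. The loads then add.

The next lemma builds local representations from trees. It is a rational version of the realization of Gaussian models on trees; compare [9].

**Lemma 5.** *Let $H$ be a tree and let $\pi$ map its nodes to $V$. Place each variable $a_v$ occurring in $q$ at a node in $\pi^{-1}(v)$. For each edge $f$ of $H$, choose a path $P_f$ in $G$ between the images of its endpoints. Let $\rho_f$ be the rank of the block of the matrix of $q$ that couples the two sides of $f$. Then $q$ has a local representation with loads*
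$$\ell_e=\sum_{f:\ e\in P_f}\rho_f .$$

*Proof.* We prove the following claim for any rational quadratic form whose variables are distributed over the nodes of a tree. There are vectors of variables $z_f\in\mathbb R^{\rho_f}$ and rational quadratic forms $q_\nu$, one for each node, such that:

* $q_\nu$ involves only the variables at $\nu$ and the $z_f$ with $f$ incident to $\nu$;
* $q-\sum_\nu q_\nu$ is positive semidefinite, and its zero set is the graph $\{z=Za\}$ of a rational linear map.

A form with the second property equals $(z-Za)^TM(z-Za)$ with $M$ positive definite. The lemma then follows by setting $q_v=\sum_{\pi(\nu)=v}q_\nu$.

We use induction on the number of edges. The claim is trivial for a single node. Otherwise choose an edge $f$, and let $a',a''$ be the variables on its two sides. A rank factorization over $\mathbb Q$ gives
$$q=q'(a')+q''(a'')+2(B'a')^T(B''a''),$$
where $B'$ and $B''$ have $\rho_f$ rows and full row rank. Set
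$$q^{(1)}=q'-\|z_f-B'a'\|_2^2,\qquad q^{(2)}=q''-\|z_f-B''a''\|_2^2+\|z_f\|_2^2 .$$
Then
$$q-q^{(1)}-q^{(2)}=\|z_f-B'a'-B''a''\|_2^2. \tag{7}$$
Regard $q^{(1)}$ and $q^{(2)}$ as forms on the two subtrees, with $z_f$ placed at the respective endpoint of $f$.

We check that the remaining ranks are unchanged. Let $f'$ be an edge of the first subtree. Let $S$ index the variables on its side away from $f$, and let $S'$ index the rest of $a'$. Write $Q$ for the matrix of $q$. The coupling blocks of $q^{(1)}$ and of $q$ across $f'$ are
$$\big[\,Q_{S,S'}-(B'_S)^TB'_{S'}\ ,\ (B'_S)^T\,\big]\qquad\text{and}\qquad\big[\,Q_{S,S'}\ ,\ (B'_S)^TB''\,\big].$$
Both have the column space of $[\,Q_{S,S'},(B'_S)^T\,]$, because $B''$ has full row rank. The same argument applies to the second subtree.

Apply the induction hypothesis to $q^{(1)}$ and $q^{(2)}$. Then $q-\sum_\nu q_\nu$ is the sum of (7) and two positive semidefinite forms. It vanishes exactly when $z_f=B'a'+B''a''$ and the other auxiliary variables equal prescribed rational linear functions of $(a',z_f)$ or $(a'',z_f)$. This proves the claim. ∎

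### 4.3 Combining local representations

Loads are integers, so a single local representation cannot give an exponent below one on every edge. We show that all convex combinations of loads can be attained.

This resembles time sharing in information theory, where different copies of a problem are handled by different methods. Here there is only one copy. We divide each variable into digits instead, as in the quantized TT format [11]. The difficulty is that digits at different levels interact, and these interactions must not increase the exponents.

**Theorem 3.** *Let the weights in (4) be integers. Suppose that $q(a)=a^TWa$ has local representations with loads $\ell^1,\dots,\ell^J$, and let $\theta_1,\dots,\theta_J\ge0$ sum to one. Then, for all $0<\eta\le1$ and all finite point sets, there is a non-negative network on $G$ with error at most $\varepsilon$ and bond dimensions*
$$r_e\le C\,\eta^{-\frac d2\sum_t\theta_t\ell^t_e}.$$
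*The constant $C$ depends only on $G,W,d,\varepsilon$ and the local representations.*

*Proof.* The kernel (5) is a product of $d$ factors $\exp q(y)$, one for each coordinate, with $y\in[0,\eta^{-1/2}]^m$. We split each of them into $J+1$ factors and approximate these with error $\delta=\varepsilon/(d(J+1))$.

**Expansion into digits.** Put $N_t=\lfloor\eta^{-\theta_t/2}\rfloor+1$ and $\mu_t=N_1\cdots N_{t-1}$. Since $\prod_tN_t>\eta^{-1/2}$, we can write
$$y=u+\sum_{t=1}^J\mu_ta^t,\qquad u\in[0,1)^m,\quad a^t\in\{0,\dots,N_t-1\}^m .$$
Let $\xi^t=\mu_t^{-1}\big(u+\sum_{i<t}\mu_ia^i\big)\in[0,1)^m$. The numbers $u_v$, $a^t_v$ and $\xi_v^t$ depend only on $y_v$. Summing the differences $q(\mu_t(a^t+\xi^t))-q(\mu_t\xi^t)$ gives
$$q(y)=q(u)+\sum_{t=1}^J\mu_t^2\,(a^t+2\xi^t)^TWa^t. \tag{8}$$

The function $\exp q(u)$ on $[0,1)^m$ does not involve $\eta$. By (2), it has a non-negative network approximation with error $\delta$ and bounded bond dimensions.

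**Approximation of one level.** Fix $t$, drop it from the notation, and put $\lambda=\mu_t^2\ge1$. We must approximate
$$\mathcal F=\exp\big(\lambda(a+2\xi)^TWa\big),\qquad a\in\{0,\dots,N-1\}^m,\quad \xi\in[0,1)^m .$$
Use the $t$th local representation. After rescaling $z$, we may assume that $Z$ is an integer matrix. Define
$$\phi_v(a_v,\xi_v,z)=q_v(a_v,z)+\xi_v\,\frac{\partial q_v}{\partial a_v}(a_v,z).$$
Apply $1+\xi\cdot\nabla_a$ to (6). With $\zeta=z-Za$, we obtain
$$\sum_v\phi_v=(a+2\xi)^TWa-\zeta^TM\zeta+2\zeta^TMZ\xi. \tag{9}$$
The choice $\zeta=0$ gives the desired exponent. Small nonzero $\zeta$ may give a larger one, so we exclude them by a congruence.

Choose an integer $p$ so large that, for all $\xi\in[0,1]^m$ and all nonzero vectors $\zeta$ with entries in $p\mathbb Z$,
$$\zeta^TM\zeta-2\zeta^TMZ\xi\ge\|\zeta\|_2,$$
and so that the sum of $e^{-\|\zeta\|_2}$ over these vectors is at most $\delta$. This is possible because $M$ is positive definite. The integer $p$ does not depend on $N$ or $\lambda$.

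Let $c$ be the largest absolute row sum of $Z$, and set
$$\tilde{\mathcal F}=\sum_{\substack{z\text{ integer},\ \|z\|_\infty\le cN\\ z\equiv Za\ (\mathrm{mod}\ p)}}\ \prod_{v\in V}e^{\lambda\phi_v(a_v,\xi_v,z)} .$$
The sum contains the term $z=Za$, which equals $\mathcal F$. By (9) and $\lambda\ge1$, the other terms add up to at most $\delta\mathcal F$. Thus $\mathcal F\le\tilde{\mathcal F}\le(1+\delta)\mathcal F$.

**Realization as a network.** Copy each $z_j$ along $P_j$. Introduce one more summation index $\bar a\in\{0,\dots,p-1\}^m$ and copy it along all edges of $G$. At vertex $v$, multiply $e^{\lambda\phi_v}$ by the indicator of the congruences
$$\bar a_v\equiv a_v,\qquad z_j\equiv(Z\bar a)_j\quad\text{for all }j\text{ with }v\in P_j\pmod p .$$
Exactly one value of $\bar a$ contributes. The result is a non-negative network equal to $\tilde{\mathcal F}$, with bond dimensions at most $p^m(2cN+1)^{\ell_e}$.

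Finally, multiply the networks for all terms of (8) and all $d$ coordinates. The errors add up to at most $\varepsilon$. Since $N_t\le2\eta^{-\theta_t/2}$, the bond dimensions satisfy the stated bound. ∎

For general graphs, suitable trees are supplied by a theorem of Räcke [14], which we use with unit capacities. It states that there is an absolute constant $A$ with the following property. Every connected graph $G$ admits finitely many trees $H_t$ with leaf set $V$, node maps $\pi_t$ fixing the leaves, paths $P_f$ as in Lemma 5, and convex weights $\theta_t$ such that
$$\sum_t\theta_t\sum_{f\in H_t:\ e\in P_f}|\partial S_f|\le A\log m\qquad\text{for all }e\in F. \tag{10}$$
Here $S_f$ is the set of leaves on one side of $f$.

**Theorem 4.** *For every connected graph and every cost (4) with integer weights,*
$$b(\eta)=\Omega\big(r(\eta)^{\kappa}\big)\qquad\text{and}\qquad b(\eta)=O\big(r(\eta)^{A\kappa\log m}\big).$$
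*The upper bound holds with non-negative cores.*

*Proof.* The lower bound is Lemma 4. Apply Lemma 5 to each tree $H_t$. Since $\rho_f\le\kappa|\partial S_f|$, inequality (10) bounds the average load of every edge by $A\kappa\log m$. Theorem 3 gives the upper bound. ∎

*Remark.* If $|\partial S|\ge h\min(|S|,|S^c|)$ for all $S$, then $\kappa\le1/h$. On graphs with edge expansion $h\gg\log m$, the optimal bond dimension is thus a small power of the edgewise rank, for all positive integer weights.

## 5 Examples

### 5.1 Chains

Let $G$ be a path, so that networks are tensor trains. We now track the dependence on $m$. The cost in part a) is that of [18, Section 6.1].

**Theorem 5.** *Let $m\ge2$ and $0<\varepsilon\le1$.*

*a) Let $\mathcal C(x)=\sum_{v<m}\|x_v-x_{v+1}\|_2^2$, and assume that $\Lambda=\log(em/\varepsilon)\le1/\eta$. The smallest TT rank $r$ that achieves error at most $\varepsilon$ for all finite sets $X_v\subset[0,1]^d$ satisfies*
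$$c\,(\Lambda/\eta)^{d/2}\le r\le C\,(\Lambda/\eta)^{d/2},$$
*where $c,C>0$ depend only on $d$.*

*b) Let $X_v=\{1,\dots,n\}$ with $n\ge2$, let $\mathcal C(x)=\sum_{v<m}\mathbf 1[x_v\ne x_{v+1}]$, and let $\eta=1$. The smallest TT rank $r$ that achieves error at most $\varepsilon$ satisfies*
$$c\min(n,m^2/\varepsilon^2)\le r\le C\,(m^2/\varepsilon^2)\log n,$$
*where $c,C>0$ are absolute constants.*

*Proof.* The path has a matching with $\lfloor m/2\rfloor\ge m/3$ edges. If all edge factors equal the same matrix $K$, Theorem 2 gives
$$E_r(K)\le\delta:=\varepsilon/\lfloor m/2\rfloor. \tag{11}$$

a) Take $\alpha$ from Lemma 2 for this $\delta$ and $D=d$. Let every $X_v$ be $\sqrt{\alpha\eta}\,\mathbb Z^d\cap[0,1]^d$. By (11) and Lemma 2, $r\ge(\alpha\eta)^{-d/2}$. The lower bound follows because $\log(e/\delta)\ge\max(1,\Lambda-\log3)\ge\Lambda/3$.

For the upper bound, use (2) on every edge with tolerance $\varepsilon/(dm)$, and note that $\Lambda\le\sqrt{\Lambda/\eta}$.

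b) Here $K=e^{-1}\mathbf 1\mathbf 1^T+(1-e^{-1})\mathrm{Id}$. We combine (11) with standard estimates for perturbed identity matrices; see [1].

If $B$ attains $E_r(K)$, then $|B-K|\le2\delta$ entrywise. Hence $(B-e^{-1}\mathbf 1\mathbf 1^T)/(1-e^{-1})$ has rank at most $r+1$ and differs from the identity by at most $4\delta$ in each entry.

Let $k=\min(n,\lfloor1/(32\delta^2)\rfloor)$. A principal $k\times k$ submatrix has squared Frobenius distance at most $16\delta^2k^2\le k/2$ from the identity. By the Eckart–Young theorem, $r+1\ge k/2$. Together with $r\ge1$, this gives $r\ge(k+1)/5$, which proves the lower bound.

For the upper bound, let $\tau=\varepsilon/(4m)$. Hoeffding's inequality for random sign vectors yields $n$ unit vectors in dimension $\lceil4\tau^{-2}\log n\rceil$ whose pairwise inner products are at most $\tau$ in absolute value. Replace the identity in $K$ by their Gram matrix. The relative error of each entry is at most $2\tau$, so the logarithmic error is at most $4\tau=\varepsilon/m$ on each edge. ∎

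*Remark.* For any one edge, approximating only its factor gives a tensor with error at most $\varepsilon$ whose matricization across that edge has rank bounded independently of $m$. The growth in Theorem 5 arises only because all TT ranks must be small at once.

### 5.2 Window graphs

The *window graph of width $k$* has the edges $uv$ with $0<|u-v|\le k$. The Schrödinger bridge with additional dependencies in [18, Section 6.3] uses $m=5$, $k=2$ and unit weights.

**Theorem 6.** *Let $G$ be the window graph of width $k\ge1$ on $m\ge2k$ vertices. For every cost (4) with integer weights,*
$$b(\eta)=\Theta\big(\eta^{-d/(k+1)}\big)=\Theta\big(r(\eta)^{2/(k+1)}\big).$$
*The upper bound holds with non-negative cores.*

*Proof.* Let $S=\{1,\dots,k\}$. The block of $W$ with rows $S$ and columns $k+1,\dots,2k$ is triangular with nonzero diagonal, and $|\partial S|=k(k+1)/2$. Thus $\kappa\ge2/(k+1)$, and Lemma 4 gives the lower bound.

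For the upper bound, fix a residue $t$ modulo $k+1$, and call the vertices $c\equiv t$ *centers*. Every edge lies in a block of $k+1$ consecutive vertices, and this block contains a center. Assign the edge to one such center. This writes $a^TWa=\sum_cq^c(a)$, where $q^c$ involves only $c$ and its neighbors.

Apply Lemma 5 to $q^c$ and the star formed by the edges at $c$. Each leaf carries at most one variable, so the load is at most one on this star and zero elsewhere. No two centers are adjacent. Summing over $c$ therefore gives a local representation with $\ell^t_e\le1$ if $e$ contains a center, and $\ell^t_e=0$ otherwise.

Each edge contains a center for exactly two of the $k+1$ residues. Theorem 3 with $\theta_t=1/(k+1)$ completes the proof. ∎

*Remark.* For $m=5$ and $k=2$, the contraction order of [18, Section 6.3] also applies to general cores. It costs $O(nb^4+b^5)$ operations for $n$ points per marginal and bond dimension $b$. The term $nr^4$ thus becomes $nr^{8/3}$. We do not claim that this order is the fastest way to compute marginals.

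### 5.3 The barycenter cost

For positive weights $\lambda_v$ that sum to one, the barycenter cost is
$$\min_y\sum_v\lambda_v\|x_v-y\|_2^2=\sum_{u<v}\lambda_u\lambda_v\|x_u-x_v\|_2^2 .$$
Here the upper bound comes from a different construction. Its second step is an explicit instance of the degeneration of Vrana and Christandl [20], which extends that of Strassen [17].

**Theorem 7.** *Let $G$ be complete and let $w_{uv}=\lambda_u\lambda_v$ with real $\lambda_v>0$. Then*
$$b(\eta)=\Theta\big(r(\eta)^{1/(m-1)}\big).$$
*The upper bound holds with non-negative cores.*

*Proof.* A single vertex gives $\kappa\ge1/(m-1)$, so Lemma 4 yields the lower bound.

Up to univariate factors, $\mathcal K$ equals $\exp(\|\sum_v\lambda_vx_v\|_2^2/\eta)$. Applying Lemma 1 in each coordinate gives a tensor
$$\mathcal T_0(x)=\sum_{t\in\Gamma}\prod_vg_v(x_v,t),\qquad g_v>0,\quad|\Gamma|=O(\eta^{-d/2}),$$
with error at most $\varepsilon/2$. Put $N=\lceil|\Gamma|^{1/(m-1)}\rceil$. Identify $\Gamma$ with a set of vectors $t\in\{0,\dots,N-1\}^m$ with $t_1=0$, and set $g_v(x_v,t)=0$ for $t\notin\Gamma$.

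Give the edge $uv$ an integer index $s_{uv}=-s_{vu}$ with $|s_{uv}|<N$, and put $s_{vv}=0$. From its own edges, vertex $v$ can compute
$$t^{(v)}=(s_{uv}-s_{1v})_{u\in V},\qquad D_v=\frac m2\sum_us_{uv}^2-\Big(\sum_us_{uv}\Big)^2 .$$
Expanding the squares shows that
$$\sum_vD_v=\sum_{i<j<l}(s_{ij}+s_{jl}+s_{li})^2 .$$
This is a non-negative integer. It vanishes exactly when $s_{uv}=t_u-t_v$ for a unique vector $t$ with $t_1=0$, and then $t^{(v)}=t$ for all $v$. Every $t\in\Gamma$ arises from exactly one such $s$.

Take the cores $\tau^{D_v}g_v(x_v,t^{(v)})$ with $\tau>0$. The network has bond dimensions $2N-1$ and converges entrywise to $\mathcal T_0$ as $\tau\to0$. Since the point sets are finite, its error is at most $\varepsilon$ for small $\tau$. ∎

## 6 Conclusion

On a tree, no tensor network with the same ranks has a smaller uniform logarithmic error than the best edgewise approximation. Any improvement of the method of [18] within this class must therefore come from the choice of the edge factors. On graphs with cycles, general cores can lower the bond dimension by a power, and for window graphs and barycenter costs the cut bound gives the exact exponent.

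The constructions for cycles are asymptotic in $\eta$. The constants produced by the proof of Theorem 3 are at least exponential in $m$, and the cores have a large dynamic range, so we claim no speedup at moderate $\eta$. We do not know whether the factor $\log m$ in Theorem 4 can be removed, or whether Theorem 6 holds for all positive real weights.
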